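\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}

\newcommand{\e}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\bar\alpha}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{example}{\bf Example}

\begin{document}

\title{A three-point maximum principle for the Parisi functional
with convex initial conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
W.-K. Chen proved that the Parisi functional is jointly convex in the initial
condition and the order parameter along one-sided directions: the two order
parameters are ordered, and the two initial conditions are convex and either
nondecreasing with similarly ordered derivatives, or even with similarly
ordered derivatives on $[0,\infty)$. We give a short proof of this theorem by
applying the first and second derivative tests to a single function. No
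correlation inequality, approximation of the initial conditions or stochastic
calculus is needed. For a single convex initial condition with bounded
derivative, the same argument gives the non-strict form of the convexity
theorem of Auffinger and Chen.
\end{abstract}

\section{Introduction and main results}

The Sherrington--Kirkpatrick model \cite{SK} is the basic mean field model of
a spin glass. Its limiting free energy at inverse temperature $\beta>0$ and
external field $h$ is given by the Parisi formula, proved by Guerra \cite{G}
and Talagrand \cite{T},
\begin{align*}
\inf_{a\in\mathcal M}\left(\log 2+F_{\phi,a}(h,1)
-\frac{\beta^2}{2}\int_0^1ta(1-t)\,dt\right),
\qquad \phi(x)=\log\cosh\beta x.
\end{align*}
Here $\mathcal M$ consists of the nonincreasing left-continuous functions
$a:[0,1]\to[0,1]$, and $F=F_{\phi,a}$ solves
\begin{align}\label{pde}
\partial_tF=\frac12\left(\partial_{xx}F+a(t)(\partial_xF)^2\right)
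\ \ \mbox{on }\R\times(0,1],\qquad F(\cdot,0)=\phi.
\end{align}

We allow any $\phi$ in the class $\mathcal C$ of differentiable functions on
$\R$ with bounded derivative, and we define the solution in the usual way. Let
$z$ be a standard Gaussian random variable and put
\begin{align*}
T_{m,s}f(x)=\frac1m\log\e\exp mf(x+\sqrt s z)\ \ (m>0),\qquad
T_{0,s}f(x)=\e f(x+\sqrt sz).
\end{align*}
If $a$ is a step function, equal to $m_j$ on $(t_j,t_{j+1}]$, where
$0=t_0<\dots<t_k=1$, then
\begin{align}\label{hc}
F_{\phi,a}(\cdot,t)=T_{m_j,t-t_j}F_{\phi,a}(\cdot,t_j),
\qquad t_j<t\le t_{j+1}.
\end{align}
The definition extends to all of $\mathcal M$ by continuity, using Guerra's
estimate \cite{G},
\begin{align}\label{lip}
\|F_{\phi,a}-F_{\phi,b}\|_\infty
\le\frac{\|\phi'\|_\infty^2}{2}\int_0^1|a(t)-b(t)|\,dt,
\end{align}
whose proof is included in the appendix. The Parisi functional is
$P_{\phi,x}(a):=F_{\phi,a}(x,1)$.

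\smallskip

The convexity of $P_{\phi,x}$ was first studied as a route to the uniqueness
of the minimizer in the Parisi formula. For even convex $\phi$, Panchenko
\cite{P} proved it along segments whose endpoints satisfy $a_1\le a_2$. Chen
\cite{C} combined a maximum principle with two covariance inequalities to let
the initial condition vary together with $a$. Auffinger and Chen \cite{AC} then
proved strict convexity in all directions for $\phi=\log\cosh$ by means of a
stochastic control representation, and Jagannath and Tobasco \cite{JT}
simplified their argument by dynamic programming. More recently, Ho \cite{H}
proved a different property, concavity in the diffusion coefficient at $x=0$,
using linear parabolic theory.

\smallskip

Our purpose is to give an elementary proof of the theorem of \cite{C}. Set
\begin{align*}
\mathcal F_1&=\{(\phi_1,\phi_2)\in\mathcal C^2:\ \mbox{both nondecreasing and
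convex, $\phi_1'\le\phi_2'$ on $\R$}\},\\
\mathcal F_2&=\{(\phi_1,\phi_2)\in\mathcal C^2:\ \mbox{both even and convex,
$\phi_1'\le\phi_2'$ on $[0,\infty)$}\}.
\end{align*}

\begin{theorem}[Chen]\label{thm1}
Let $(\phi_1,\phi_2)\in\mathcal F_1\cup\mathcal F_2$, and let
$a_1,a_2\in\mathcal M$ satisfy $a_1\le a_2$. For $\alpha\in[0,1]$, put
$\phi=\alpha\phi_1+(1-\alpha)\phi_2$ and $a=\alpha a_1+(1-\alpha)a_2$. Then,
for every $x\in\R$,
\begin{align}\label{main}
P_{\phi,x}(a)\le\alpha P_{\phi_1,x}(a_1)+(1-\alpha)P_{\phi_2,x}(a_2).
\end{align}
\end{theorem}

This is Theorem 1 of \cite{C} without its additional hypotheses that
$\phi_1\le\phi_2$ and that $\phi_1,\phi_2$ have bounded second derivatives.
One misprint should be pointed out. In the display defining the two classes in
the arXiv version of \cite{C}, the words ``even'' and ``nondecreasing'' are
interchanged; the proofs there use them as we do. If that display is read
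literally, its first class is contained in our $\mathcal F_2$, while for its
second class \eqref{main} is false, as we show in the appendix.

Whether a maximum principle can also reach directions that are not one-sided
was left open in \cite{C}. Our argument does so when $\phi_1=\phi_2$. It yields
the following result, which for $\phi=\log\cosh$ is contained in Theorem 4(i)
of \cite{AC}. We do not address strict convexity.

\begin{theorem}[Auffinger--Chen]\label{thm2}
If $\phi\in\mathcal C$ is convex, then $(x,a)\mapsto P_{\phi,x}(a)$ is convex
on $\R\times\mathcal M$.
\end{theorem}

\begin{example}\rm
If $\phi(x)=cx$ with $c\ge0$ and $a\equiv m$, then
$P_{\phi,x}(a)=cx+mc^2/2$. This function of $(c,m)$ is convex along segments on
which $c$ and $m$ increase together, but its Hessian has determinant $-c^2$.
So the ordering in Theorem \ref{thm1} cannot be dropped once the initial
condition varies.
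\end{example}

The idea of the proof is to evaluate the three solutions in \eqref{main} at
three different points, $\alpha x_1+(1-\alpha)x_2$, $x_1$ and $x_2$, and to
maximize their difference \emph{subject to $x_1\le x_2$}. The argument of
\cite{C} takes place on the diagonal $x_1=x_2$. It needs to know beforehand
that the derivatives of $F_{\phi_1,a_1}$ and $F_{\phi_2,a_2}$ remain ordered,
and this is the role of the covariance inequalities. For us, the required
ordering is just the first derivative test in the variable $x_2-x_1$. Moreover,
our difference satisfies a linear differential inequality with bounded
coefficients. A quadratic penalty therefore replaces the approximation and the
asymptotic analysis in Lemmas 3 and 4 of \cite{C}.

Maximum principles for three-point functions are classical. They go back to
Korevaar \cite{K}, and Borell \cite{B} applied one to three solutions of the
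heat equation to prove Ehrhard's inequality; see also \cite{ILS}. For the
Parisi equation, three-point inequalities for unrestricted $x_1,x_2$ were
obtained by stochastic control in \cite[Proposition 1 and Theorem 4]{AC}, and
the bound $p_l^2\ge2pp_l-p^2$ used below corresponds to their use of one
control in three problems. Those inequalities do not cover Theorem \ref{thm1}:
for its data and $0<\alpha<1$, the unrestricted inequality already fails at
$t=0$ unless $\phi_1'=\phi_2'$. What we add is the observation that, when
$a_1\le a_2$, the inequality propagates on a half-plane for $\mathcal F_1$ and
on a quadrant for $\mathcal F_2$.

\section{Proofs}

Fix $\alpha\in[0,1]$ and write $\ba=1-\alpha$. Given
$\phi_1,\phi_2\in\mathcal C$ and $a_1,a_2\in\mathcal M$, let
$\phi=\alpha\phi_1+\ba\phi_2$ and $a=\alpha a_1+\ba a_2$, and let $L$ be a
common bound for $|\phi_1'|$ and $|\phi_2'|$. Put $F=F_{\phi,a}$,
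$F_l=F_{\phi_l,a_l}$ for $l=1,2$, and
\begin{align*}
W(x,y,t)=F(x,t)-\alpha F_1(x-\ba y,t)-\ba F_2(x+\alpha y,t).
\end{align*}
Let $I_1=\R$ and $I_2=[0,\infty)$. Both theorems come from the next statement.

\begin{proposition}\label{prop}
Let $a_1,a_2\in\mathcal M$ be step functions.
\begin{itemize}
\item[$(i)$] If $(\phi_1,\phi_2)\in\mathcal F_i$ for $i=1$ or $2$, and
$a_1\le a_2$, then $W\le0$ on $I_i\times[0,\infty)\times[0,1]$.
\item[$(ii)$] If $\phi_1=\phi_2$ is convex, then $W\le0$ on $\R^2\times[0,1]$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Theorems \ref{thm1} and \ref{thm2}]
Replacing $a_l(t)$ by $a_l(\lceil kt\rceil/k)$ preserves order and changes
$a_l$ by at most $1/k$ in $L^1$. By \eqref{lip}, we may thus assume that
$a_1,a_2$ are step functions. Part $(i)$ with $y=0$ and $t=1$ is \eqref{main}
for $x\in I_i$. When $i=2$, both sides of \eqref{main} are even in $x$, so it
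holds for all $x$. For Theorem \ref{thm2}, take $x=\alpha x_1+\ba x_2$,
$y=x_2-x_1$ and $t=1$ in part $(ii)$.
\end{proof}

To prove the proposition, we need only the following standard properties of
the recursion \eqref{hc}. From now on, $\partial_t$ denotes the left
derivative.

\begin{lemma}\label{lem}
Let $\psi\in\mathcal C$ with $|\psi'|\le L$, and let $b\in\mathcal M$ be a step
function. Then $F_{\psi,b}$ is continuous on $\R\times[0,1]$ and $L$-Lipschitz
in $x$. For every $t\in(0,1]$, it is smooth in $x$ and satisfies the equation
in \eqref{pde} with coefficient $b$. If $\psi$ is nondecreasing, even or
convex, then each $F_{\psi,b}(\cdot,t)$ has the same property.
\end{lemma}

\begin{proof}
The operator $T_{m,s}$ preserves order and commutes with translations, with the
reflection $x\mapsto-x$ and with the addition of constants. Hence it preserves
evenness and every inequality of the form $f(\cdot+u)\le f+c$, and in
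particular monotonicity and the $L$-Lipschitz property. It preserves convexity
by H\"older's inequality, or by linearity if $m=0$. For Lipschitz $f$ and
$m>0$, the function $\exp(mT_{m,s}f)$ is the convolution of the heat kernel
with $e^{mf}$, which grows at most exponentially. So it is continuous for
$s\ge0$ and is a smooth positive solution of the heat equation for $s>0$.
Taking logarithms gives the equation in \eqref{pde} with coefficient $m$. If
$m=0$, then $T_{0,s}f$ itself solves the heat equation. Now apply these facts
on the successive intervals in \eqref{hc}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
We begin with two inequalities. First, $\phi_1$ and $\phi_2$ lie above their
tangent lines at $x$, so
\begin{align}\label{initial}
W(x,y,0)\le\alpha\ba\,y\,\bigl(\phi_1'(x)-\phi_2'(x)\bigr).
\end{align}
Second, for $t>0$, set $p=\partial_xF(x,t)$, $p_1=\partial_xF_1(x-\ba y,t)$ and
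$p_2=\partial_xF_2(x+\alpha y,t)$. Then
\[
\partial_xW=p-\alpha p_1-\ba p_2,\qquad \partial_yW=\alpha\ba(p_1-p_2).
\]
Using \eqref{pde}, then $p_l^2\ge2pp_l-p^2$, and finally $a_1=a-\ba(a_2-a_1)$
and $a_2=a+\alpha(a_2-a_1)$, we get
\begin{align}
\begin{split}\label{key}
\partial_tW-\tfrac12\partial_{xx}W
&=\tfrac12\bigl(ap^2-\alpha a_1p_1^2-\ba a_2p_2^2\bigr)\\
&\le p\,\bigl(ap-\alpha a_1p_1-\ba a_2p_2\bigr)\\
&=ap\,\partial_xW+(a_2-a_1)p\,\partial_yW.
\end{split}
\end{align}

\smallskip

$(i)$ Suppose that $W$ is positive somewhere on
$D=I_i\times[0,\infty)\times[0,1]$. Put $C=2+2L$ and choose $\varepsilon>0$ so
small that
\[
V(x,y,t):=W(x,y,t)-\varepsilon e^{Ct}(1+x^2+y^2)
\]
is also positive somewhere on $D$. By Lemma \ref{lem}, $W$ is continuous and
grows at most linearly in $(x,y)$, uniformly in $t$. Hence $V$ attains its
maximum over $D$ at some point $(x_0,y_0,t_0)$, and $t_0>0$ by
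\eqref{initial}.

We claim that $x_0$ is a local maximum of $V(\cdot,y_0,t_0)$ on $\R$. This is
clear unless $i=2$ and $x_0=0$. In that case $F_1(\cdot,t_0)$ and
$F_2(\cdot,t_0)$ are even and convex, hence minimal at $0$. Thus
$V(0,y,t_0)<V(0,0,t_0)$ for $y>0$, which forces $y_0=0$. Since
$V(\cdot,0,t_0)$ is even, the claim follows.

We can also increase $y$ or decrease $t$ without leaving $D$. Therefore, at
$(x_0,y_0,t_0)$ and with $\delta=\varepsilon e^{Ct_0}$,
\begin{align}
\begin{aligned}\label{tests}
\partial_xW&=2\delta x_0,\qquad&\partial_{xx}W&\le2\delta,\\
\partial_yW&\le2\delta y_0,&\partial_tW&\ge C\delta(1+x_0^2+y_0^2).
\end{aligned}
\end{align}
By Lemma \ref{lem}, $F(\cdot,t_0)$ is nondecreasing on $I_i$ and
$0\le p\le L$ at this point. So the coefficients $ap$ and $(a_2-a_1)p$ in
\eqref{key} lie in $[0,L]$. Substituting \eqref{tests} into \eqref{key} and
dividing by $\delta$ gives
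\begin{align}\label{contra}
C(1+x_0^2+y_0^2)\le1+2L(|x_0|+|y_0|)\le(1+2L)(1+x_0^2+y_0^2),
\end{align}
which contradicts the choice of $C$.

\smallskip

$(ii)$ Argue in the same way with $D=\R^2\times[0,1]$. The right side of
\eqref{initial} now vanishes, so again $t_0>0$. As $x$ and $y$ are both
unconstrained, \eqref{tests} holds with $\partial_yW=2\delta y_0$. The signs of
the two coefficients in \eqref{key} then play no role. Both are at most $L$ in
absolute value, and we reach \eqref{contra} as before.
\end{proof}

\section*{Appendix}

For completeness, we first verify the estimate that defines $F_{\phi,a}$ for
general $a$. Only Lemma \ref{lem} is used.

\begin{proof}[Proof of \eqref{lip}]
It suffices to treat step functions $a,b$. Let $L=\|\phi'\|_\infty$,
$p=\partial_xF_{\phi,a}$, $q=\partial_xF_{\phi,b}$ and
\[
U(x,t)=F_{\phi,a}(x,t)-F_{\phi,b}(x,t)-\frac{L^2}{2}\int_0^t|a(s)-b(s)|\,ds.
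\]
Then $U(\cdot,0)=0$ and, since $|p|,|q|\le L$,
\[
\partial_tU-\tfrac12\partial_{xx}U
=\tfrac12a(p+q)\,\partial_xU+\tfrac12\bigl((a-b)q^2-L^2|a-b|\bigr)
\le L|\partial_xU|.
\]
Let $C=2+2L$. If $U$ were positive somewhere, then for small $\varepsilon>0$
the function $U-\varepsilon e^{Ct}(1+x^2)$ would have a positive maximum at a
point $(x_0,t_0)$ with $t_0>0$. The derivative tests there would give
$C(1+x_0^2)\le1+2L|x_0|$, which is impossible. So $U\le0$, and exchanging $a$
and $b$ gives \eqref{lip}.
\end{proof}

Finally, we justify the remark made after Theorem \ref{thm1}.

\begin{example}\rm
For nondecreasing convex $\phi_1\le\phi_2$, it is not enough to assume
$\phi_1'\le\phi_2'$ on $[0,\infty)$. Take a smooth convex $g$ with $g=0$ on
$(-\infty,-1]$ and $g'=1$ on $[0,\infty)$. For $R>0$, let
$\phi_1=g(\cdot+R)-R$ and $\phi_2=g$. These functions are nondecreasing and
convex with bounded first and second derivatives, $\phi_1\le\phi_2$ on $\R$,
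and $\phi_1'=\phi_2'$ on $[0,\infty)$. With $a_1\equiv0$, $a_2\equiv1$,
$\alpha=1/2$ and $x=-R$, inequality \eqref{main} becomes
\[
2\log\e\exp\frac{g(z)+g(z-R)}{4}\le\frac12\e g(z)+\frac12\log\e\exp g(z-R).
\]
If this held for all $R$, dominated convergence as $R\to\infty$ would give
$\log\e\exp(g(z)/4)\le\e g(z)/4$. This contradicts the strict form of Jensen's
inequality, since $g(z)$ is not constant.
\end{example}

\end{document}
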